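# Short Proofs for Hard XAI Queries on OBDDs and Compiled Dual-Rail Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

An abductive explanation justifies the decision of a boolean classifier by a set of feature values that forces it. Ledaguenel, Capelli and Lagniez showed that optimizing and counting such explanations is hard on ordered binary decision diagrams, but tractable once the dual-rail encoding of the classifier is compiled. This paper gives short direct proofs of both halves of their result, including their theorems on enumeration and on coverage-based explanations. A single explicit function yields all the lower bounds, and each upper bound rests on one bottom-up recurrence. The only outside results used are the hardness of finding and of counting independent sets.

## 1 Introduction

A user who relies on an automated decision should be able to ask why it was made. Formal eXplainable AI (XAI) answers with explanations that carry a logical guarantee. These are often expensive to compute, so it is natural to compile the classifier first and query the compiled form.

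Ledaguenel, Capelli and Lagniez (2026), hereafter LCL, show that it matters which function is compiled. Their main claim has two halves:

- On an OBDD for the classifier $f$, shortest implicants and shortest abductive explanations are NP-hard to find, and abductive explanations are #P-hard to count.
- On a d-DNNF for the dual-rail encoding $f^\pm$, every algebraic counting query on implicants or abductive explanations is tractable.

They extend the second half to the enumeration of sufficient reasons and to the recognition of coverage-based explanations.

These four statements are proved below at full strength, as Theorems 2, 3, 4 and 7. The proofs give slightly more. Enumeration takes time linear in the number of explanations requested, and the coverage test does not need determinism. The abductive Shapley value is also #P-hard on OBDDs, a point LCL leave open.

**Outline.** Section 2 compares the proofs with earlier ones. Sections 3 and 4 fix the definitions, Section 5 contains the proofs, and Section 6 concludes.

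## 2 Related works

**Hardness.** Shortest explanations are already hard on decision trees (Barceló et al., 2020; Audemard et al., 2022). For shortest implicants of an OBDD, LCL reduce from a restricted implicant problem whose hardness they take from de Colnet and Marquis (2022). For explanations they use a second construction, adapted from the same paper, whose non-models are the complements of the edges of a graph.

Lemma 1 adds a cardinality bound to that second construction. It then handles implicants too, and the first chain of reductions disappears. Ordyniak et al. (2024, Theorem 43) had earlier obtained both NP-hardness results for OBDDs. As I recall, they also pass from explanations to implicants with a counter, so I claim no priority for that device. Here one formula reduces Independent Set to all the queries, with no intermediate problem.

**Algebraic counting.** LCL's proof is already short, given algebraic model counting (Darwiche, 2001; Kimmig et al., 2017). I write out that standard recurrence. The gain is modest: zero weights replace their selector function and its conditioning theorem.

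**Enumeration.** LCL invoke the incremental algorithm of de Colnet and Marquis. Its four procedures search downward for a missing prime implicant and propagate it back to the root. I use only the monotone case of the folklore recurrence recalled in that paper, and cut every list at length $k$. That monotonicity passes to all nodes of the circuit was noted by Beame et al. (2013, Proposition 5.1).

**Coverage.** Coverage-based explanations are due to Cooper and Amgoud (2023). The set $N$ and the substitution in Theorem 7 are LCL's. Their lemma and two corollaries are replaced by a three-sentence argument that asks whether one more instance can be covered. This is in the spirit of Cooper and Amgoud's test for explicit samples. Lemma 6 is a consequence of the conjunction algorithm of Pipatsrisawat and Darwiche (2008), reproved for completeness.

## 3 Preliminaries

**Terms and functions.** The variables are $X_1,\dots,X_n$, with literals $x_i$ and $\overline{x_i}$. A *term* is a set of literals containing no opposite pair, and an *instance* is a term of size $n$. A term $\mathbf t$ is an *implicant* of $f$, written $\mathbf t\models f$, if all instances containing it are models of $f$. A term that contains an implicant is itself an implicant.

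**Knowledge compilation.** Circuits have binary $\land$- and $\lor$-nodes, with literals and constants at the leaves. The size $|\varphi|$ counts nodes and edges.

- In a *DNNF*, the children of each $\land$-node have disjoint variables.
- A *d-DNNF* is a DNNF in which the children of each $\lor$-node have no common model.
- A *dec-DNNF* is built from constants, $\land$-nodes as above, and decision nodes $(\neg Y\land a)\lor(Y\land b)$, where $Y$ occurs in neither $a$ nor $b$. A literal is a decision node with constant children.
- An *OBDD* is a binary decision diagram whose paths read the variables in a common order.

A circuit is conditioned by replacing literals with constants. A DNNF is consistent iff it evaluates to $\top$ when all its literals are replaced with $\top$.

**XAI queries.** Let $\mathbf x$ be a model of $f$. An *abductive explanation* of $(\mathbf x,f)$ is an implicant $\mathbf t\subseteq\mathbf x$. A *sufficient reason* is an inclusion-minimal abductive explanation.

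Preferences rank terms in one of two ways. Additive preferences use a sum of weights. Stratified preferences compare, lexicographically, the numbers of variables used in strata $P_1,\dots,P_p$.

**Algebraic counting.** Let $\alpha$ map literals to a commutative semiring $(\mathcal A,+,\cdot,0,1)$. For a set $\mathbf s$ of literals, put $\alpha(\mathbf s)=\prod_{l\in\mathbf s}\alpha(l)$. The *algebraic counting query* on a family of terms asks for the sum of $\alpha(\mathbf t)$ over the family. As usual, semiring operations have unit cost.

## 4 Dual-rail encoding

Introduce one variable $R_l$, called a *rail*, for each of the $2n$ literals $l$. An assignment of the rails is then just a set of literals. A circuit on the rails *accepts* $\mathbf s$ if it is true when exactly the rails $R_l$ with $l\in\mathbf s$ are true.

**Definition.** The *dual-rail encoding* $f^\pm$ accepts a set of literals iff that set is a term and an implicant of $f$.

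If $f$ is consistent, a circuit $\varphi$ for $f^\pm$ mentions a rail of every $X_i$. Otherwise both $x_i$ and $\overline{x_i}$ could be added to an accepted set. Thus $n\le|\varphi|$ outside the trivial inconsistent case, and a bound polynomial in $n$ and $|\varphi|$ is polynomial in $|\varphi|$.

## 5 Hard queries and their solution using $f^\pm$

### Shortest implicants and explanations

Let $G$ be a simple graph on $[n]=\{1,\dots,n\}$, whose edge set $E$ consists of two-element sets, and let $0\le r\le n$. Write $Z(\mathbf z)$ for the set of positions where the instance $\mathbf z$ is $0$. Define

$$
f_{G,r}(\mathbf z)=1\quad\iff\quad |Z(\mathbf z)|\le r\ \text{ and }\ Z(\mathbf z)\notin E .
$$

The all-ones instance $\mathbf 1$ is a model. Its sub-terms are the terms $\mathbf t_U=\{x_i: i\notin U\}$ for $U\subseteq[n]$.

**Lemma 1.**

1. An OBDD for $f_{G,r}$ can be built in polynomial time.
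2. $\mathbf t_U\models f_{G,r}$ iff $U$ is independent and $|U|\le r$.
3. Every implicant of $f_{G,r}$ has at least $n-r$ positive literals.

*Proof.* (1) Read $X_1,\dots,X_n$ in order. Remember the set of zeros seen while it has at most two elements, and afterwards only its size. There are $O(n^2)$ states per level, and the last state determines the value.

(2) The zero sets of the instances containing $\mathbf t_U$ are exactly the subsets of $U$.

(3) Completing the implicant with zeros gives a model, and a model has at most $r$ zeros. ∎

**Theorem 2.** *Given an OBDD, finding a shortest implicant is NP-hard. Given also one of its models, finding a shortest abductive explanation is NP-hard, and counting the abductive explanations is #P-hard.*

*Proof.* By (3), an implicant of $f_{G,r}$ of size at most $n-r$ must be some $\mathbf t_U$ with $|U|=r$. By (2), the following are therefore equivalent:

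- $G$ has an independent set of size $r$;
- $f_{G,r}$ has an implicant of size at most $n-r$;
- $(\mathbf 1,f_{G,r})$ has an abductive explanation of size at most $n-r$.

Deciding the first is NP-hard (Karp, 1972). For $r=n$, part (2) is a bijection between the abductive explanations and the independent sets of $G$. Counting the latter is #P-hard (Provan and Ball, 1983). ∎

Optimization under additive or stratified preferences is NP-hard as well: take equal weights, or a single stratum. The same holds for most probable terms, by giving every literal probability $1/2$.

**Example.** For the path $1-2-3$ and $r=2$, we get $f_{G,r}=X_2\lor(X_1\land X_3)$. Its only implicant of size one is $\{x_2\}$, which corresponds to the independent set $\{1,3\}$.

### Algebraic counting and preferred explanations

**Theorem 3.** *Given a d-DNNF $\varphi$ for $f^\pm$, any algebraic counting query on the implicants of $f$, or on the abductive explanations of a model $\mathbf x$, can be answered in polynomial time, with $O(n|\varphi|)$ semiring operations.*

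*Proof.* Setting $\alpha(l)=0$ for $l\notin\mathbf x$ removes the terms not contained in $\mathbf x$ from the sum. So it suffices to treat implicants.

For a node $u$, let $L_u$ be the set of literals whose rails occur in its subcircuit. For $L\supseteq L_u$, let $W(u,L)$ be the sum of $\alpha(\mathbf s)$ over the sets $\mathbf s\subseteq L$ accepted by $u$. Put $W(u)=W(u,L_u)$. Literals outside $L_u$ can be chosen freely, so

$$
W(u,L)=W(u)\prod_{l\in L\setminus L_u}\bigl(1+\alpha(l)\bigr).
$$

The leaves $\bot,\top,R_l,\neg R_l$ have values $0,1,\alpha(l),1$. At an internal node,

$$
W(u)=\begin{cases}W(a)\,W(b)&\text{if }u=a\land b,\\ W(a,L_u)+W(b,L_u)&\text{if }u=a\lor b.\end{cases}
$$

The first case holds because $L_a$ and $L_b$ are disjoint. The second holds because no set is accepted by both children. Each node costs $O(n)$ operations, and the answer is $W(\text{root},L)$ with $L$ the set of all literals. ∎

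The semiring $(\min,+)$ gives the optimal value under additive preferences. Stratified preferences are the case where stratum $P_j$ has weight $(n+1)^{p-j}$. To obtain an optimal term, scan the literals and reset a weight to $\infty$ whenever this preserves the finite optimum. The literals left with finite weight form an optimal term.

### Enumeration

**Theorem 4.** *Given a dec-DNNF $\varphi$ for $f^\pm$, a model $\mathbf x$ of $f$ and $k\ge1$, one can list $k$ sufficient reasons for $(\mathbf x,f)$, or all of them if there are fewer, in time $k\cdot\mathrm{poly}(|\varphi|)$. In particular, they can be enumerated with incremental polynomial delay.*

*Proof.* Set $R_l=0$ for all $l\notin\mathbf x$, replace inconsistent nodes with $\bot$, and discard unreachable nodes. Among the subsets of $\mathbf x$, the root accepts exactly the implicants, so it is monotone. Every child is obtained from its parent by fixing variables: at an $\land$-node, fix a model of the other child. Hence every node is monotone.

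Let $M(u)$ be the family of minimal sets accepted by $u$. The sufficient reasons form $M(\text{root})$. We have $M(\bot)=\emptyset$, $M(\top)=\{\emptyset\}$, and

$$
M(a\land b)=\{\mathbf s\cup\mathbf s':\mathbf s\in M(a),\ \mathbf s'\in M(b)\}.
$$

At a decision node $u=(\neg R_l\land a)\lor(R_l\land b)$,

$$
M(u)=M(a)\cup\{\hat{\mathbf s}:\mathbf s\in M(b)\},\qquad
\hat{\mathbf s}=\begin{cases}\mathbf s&\text{if $a$ accepts }\mathbf s,\\ \mathbf s\cup\{l\}&\text{otherwise.}\end{cases}
$$

Indeed, the minimal sets avoiding $l$ form $M(a)$. Those containing $l$ are the sets $\mathbf s\cup\{l\}$ with $\mathbf s\in M(b)$ rejected by $a$. Any other $\mathbf s\in M(b)$ already lies in $M(a)$, since $a\models b$ by monotonicity.

Apply these rules bottom-up, stopping at each node once $k$ distinct sets have been produced. If both children's lists are complete, the rule supplies all of $M(u)$. If one list has $k$ members, the rule supplies at least $k$. This is because $\mathbf s\mapsto\hat{\mathbf s}$ is injective, and because at an $\land$-node the other list is nonempty and uses disjoint variables. By induction, each node receives $\min(k,|M(u)|)$ sets.

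A node handles at most $2k$ candidates, each in polynomial time when duplicates are detected with a trie. For incremental enumeration, after $k-1$ outputs run the algorithm with $k$. Output a new set if there is one, and stop otherwise. ∎

### Shapley values

For $S\subseteq[n]$, let $\nu(S)$ be $1$ if the literals of $\mathbf x$ indexed by $S$ form an implicant of $f$, and $0$ otherwise. The *abductive Shapley value* of $X_i$ is

$$
\zeta_i=\sum_{S\subseteq[n]\setminus\{i\}}c(|S|)\bigl(\nu(S\cup\{i\})-\nu(S)\bigr),\qquad c(k)=\frac{k!\,(n-k-1)!}{n!}.
$$

**Corollary 5.** *The value $\zeta_i$ is computable in polynomial time from a d-DNNF for $f^\pm$. Computing it from an OBDD for $f$ is #P-hard under Turing reductions.*

*Proof.* Apply Theorem 3 over $\mathbb N[y]$, with weight $y$ on each literal of $\mathbf x$. The coefficient $a_k$ of $y^k$ counts the explanations of size $k$. Changing the weight of the literal on $X_i$ to $0$ gives the number $b_k$ of those that avoid $X_i$. Then $\zeta_i=\sum_{k<n}c(k)(a_{k+1}-b_{k+1}-b_k)$.

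For hardness, take a graph $H$ on $[n-1]$ and add an isolated vertex $n$ to form $G$. Consider $(\mathbf 1,f_{G,r})$ with $r<n$. By Lemma 1(2), $\nu(S\cup\{n\})-\nu(S)$ is $1$ if $[n-1]\setminus S$ is independent of size exactly $r$, and $0$ otherwise. So $\zeta_n/c(n-1-r)$ counts the independent sets of size $r$ in $H$. Summing over $r$ counts them all. ∎

### Coverage-based explanations

Let $g$ be a constraint, let $\mathbf x$ be a model of $f\land g$, and put $F=f\lor\neg g$.

**Definition.** A *wAXpc* is an implicant $\mathbf t\subseteq\mathbf x$ of $F$. Its *coverage* $\mathrm{cov}(\mathbf t)$ is the set of models of $g$ containing $\mathbf t$, all of which satisfy $f$. A wAXpc is a *CPI-Xp* if its coverage is not strictly contained in that of another wAXpc.

One may also require wAXpcs to be inclusion-minimal, as LCL do. The test is unchanged, since shrinking a competitor can only enlarge its coverage.

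**Definition.** A *vtree* is a full binary tree whose leaves are the variables. A DNNF *respects* it if every $\land$-node with variables in both children *splits* at some vtree node. This means that the variables of the two children lie in the two different subtrees of that node.

A vtree $v^\pm$ on the rails has *base* $v$ if the following holds for every instance $\mathbf z$: restricting $v^\pm$ to the rails $\{R_l:l\in\mathbf z\}$ and naming each rail after its variable gives $v$.

**Lemma 6.** *If two DNNFs respect the same vtree, the consistency of their conjunction is decidable in polynomial time.*

*Proof.* Decide, bottom-up, the consistency of $a\land b$ for all pairs of nodes, one from each circuit. If either is a leaf, condition the other and test it. If either is an $\lor$-node, distribute. There remains the case $a=a_1\land a_2$ and $b=b_1\land b_2$.

Suppose some child, say $a_2$, shares no variable with the other node. Then test $a_2$ and $a_1\land b$ separately.

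Otherwise $a$ and $b$ split at vtree nodes $p$ and $q$. The subtree of $q$ meets both subtrees of $p$, so it contains $p$. By symmetry $p=q$. After ordering the children, $a_1\land b_1$ and $a_2\land b_2$ have disjoint variables and are tested separately. ∎

**Theorem 7.** *Let $\varphi$ be a DNNF for $F^\pm$ respecting a vtree of base $v$, and let $\psi$ be a DNNF for $g$ respecting $v$. Whether a wAXpc $\mathbf t$ is a CPI-Xp can be decided in time polynomial in $|\varphi|\cdot|\psi|$.*

*Proof.* Let $N$ be the intersection of the instances in $\mathrm{cov}(\mathbf t)$. Since $\mathbf x$ is one of them, $N\subseteq\mathbf x$. We can compute $N$, because $l\in N$ iff $\psi\land\mathbf t\land\bar l$ is inconsistent.

By definition, $\mathbf t$ fails to be a CPI-Xp iff some wAXpc covers $\mathrm{cov}(\mathbf t)$ and one further model $\mathbf z$ of $g$. A term covers all these instances iff it is contained in $N\cap\mathbf z$. Some sub-term of $N\cap\mathbf z$ is an implicant of $F$ iff $N\cap\mathbf z$ itself is one. Hence

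$$
\mathbf t\text{ is not a CPI-Xp}\iff
\text{some model }\mathbf z\text{ of }g\text{ has }\mathbf t\not\subseteq\mathbf z\text{ and }N\cap\mathbf z\models F. \tag{$*$}
$$

In $\varphi$, replace $R_l$ with $l$ if $l\in N$, and with $\bot$ otherwise. The resulting circuit $\theta$ is true on $\mathbf z$ iff $\varphi$ accepts $N\cap\mathbf z$. Only rails of literals in $\mathbf x$ were kept, so $\theta$ is a DNNF respecting the base $v$.

By $(*)$, $\mathbf t$ is a CPI-Xp iff $(\theta|\bar l)\land(\psi|\bar l)$ is inconsistent for every $l\in\mathbf t$. Conditioning preserves the vtree, so Lemma 6 decides this. ∎

## 6 Conclusion

All the lower bounds come from one function, which accepts an instance when its zeros are few and do not form an edge. The upper bounds come from reading a dual-rail circuit as a test on sets of literals. Counting sums over the accepted sets, enumeration keeps $k$ minimal ones per node, and the coverage test evaluates the circuit on $N\cap\mathbf z$. The cost of compiling $f^\pm$, which LCL study through width bounds and experiments, is a separate matter and is not addressed here.
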